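# Polynomially Bounded Big-M Constants for Randomly Perturbed Mixed-Integer Bilevel Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Single-level reformulations of bilevel programs depend on a large constant $M$, and projection-based reformulations also depend on a small constant $\varepsilon$. In the worst case $M$ must be exponentially large. We prove that polynomially bounded values of $M$ and $1/\varepsilon$, fixed in advance, suffice with high probability after a small Gaussian perturbation of the data. The resulting solutions are exactly bilevel feasible and globally optimal within any prescribed tolerance. The theorem covers bilevel linear programs and programs with a mixed-binary lower level, in arbitrary dimension. It allows connecting constraints and does not require the relatively complete response property. The main step shows that some near-optimal solution has a polynomially well-conditioned lower-level basis, although the leader chooses among exponentially many bases.

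## 1. Introduction

We study the constants needed to reformulate optimistic mixed-integer bilevel linear programs (MIBLPs) of the form

$$
\textbf{(P0)}\qquad
\begin{aligned}
\Theta^*=\inf_{x,u}\quad & F(x,u)=c^Tx+d^Tu\\
\text{s.t.}\quad & Ax+Bu\le r,\quad x\in X,\\
& u\in\arg\max\{w^Tu' : Qx+Pu'\le s,\ u'\in U\}.
\end{aligned}
$$

Here $X$ is a bounded mixed-integer linear set. The lower-level vector $u=(z,y)$ ranges over $U=[0,1]^{n_R}\times Y$, where $\emptyset\ne Y\subseteq\{0,1\}^{n_Z}$. The inequalities $Ax+Bu\le r$ are the connecting constraints. The case $n_Z=0$ includes bilevel linear programming.

Yue, Gao, Zeng and You [15] gave a projection-based decomposition algorithm for such problems. It allows an integer response to be infeasible for some upper-level decisions, so it does not need the relatively complete response property. One of their motivations was to avoid choosing the penalty coefficient in the method of Zeng and An [16]. Their implementation still needs a gap $\varepsilon$ for the projection test and a bound $M$ for the complementarity conditions. They use $10^{-4}$ and $10^4$, and correctness is conditional on these choices being adequate.

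The same issue arises whenever Karush-Kuhn-Tucker (KKT) conditions are linearized. Computations use moderate constants, whereas the known general bounds are exponential. We show that this exponential growth does not survive a small perturbation. Let $N$ be the number of data entries, $\sigma$ the noise level, $\xi$ an optimality tolerance and $\delta$ a failure probability, with $\sigma,\xi,\delta\in(0,1]$. Put

$$L=\left\lceil \frac{100N}{\sigma\delta\xi}\right\rceil. \tag{1}$$

Our main result, Theorem 1, states that $\varepsilon=L^{-9}$ and $M=L^{63}$ give a bilevel feasible solution of value at most $\Theta^*+\xi$, or correctly report infeasibility, with probability at least $1-\delta$. It applies to a projection-based formulation, to the penalty formulation, and to the classical big-M formulation of bilevel linear programs. For a binary leader with perturbed costs, the solution is exactly optimal (Theorem 2). The exponents are not optimized and are not meant as practical settings.

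A single perturbed matrix is well conditioned with high probability, but a union bound over all bases gives only an exponential estimate. We instead show that an ill-conditioned solution can be improved by moving the data in one of *polynomially many fixed directions*, while the solution itself barely moves. This replaces the union bound over bases by one over directions.

Section 2 reviews earlier work, and Section 3 gives the model and definitions. Section 4 presents the reformulations. Section 5 proves the main theorem, and Section 6 applies it to a decomposition algorithm. Section 7 gives examples showing the limits of the result, and Section 8 concludes.

## 2. Literature review

The big-M linearization of lower-level KKT conditions is due to Fortuny-Amat and McCarl [4]. Pineda and Morales [11] showed that tuning the constant by trial and error can give suboptimal solutions. Kleinert et al. [7] proved hardness results for verifying a given constant. Buchheim [2] showed that valid constants can be computed in polynomial time, but their values are exponential in general. With integer lower-level variables, the infimum may also be unattained; see Köppe et al. [9]. The formulations and the decomposition scheme used below are adapted from [15,16]. Our contribution is the bound on their constants.

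Smoothed analysis was introduced by Spielman and Teng [14]. Sankar et al. [13] bounded the condition number of one perturbed matrix, and Dunagan et al. [3] that of one perturbed linear program (LP). These bounds apply to a lower-level LP fixed before the noise is drawn. In (P0), the LP is selected by a leader who knows the noise. The isolation lemma [10] and the gap estimates of Beier and Vöcking [1] and Röglin and Vöcking [12] handle selection among exponentially many solutions in single-level discrete optimization.

Random perturbations have also been used to obtain qualitative regularity in bilevel optimization. Khanduri et al. [6] obtain strict complementarity at a random upper-level point. Jiang et al. [5] obtain linear independence of the active constraints for almost every upper-level decision. To our knowledge, no earlier result gives polynomial multiplier bounds at near-optimal solutions of perturbed bilevel linear programs in arbitrary dimension.

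Three familiar ideas enter our proof. Shifting one group of coefficients at a time is in the spirit of [1,10]. The rank-one updates use the Sherman–Morrison formula. Measuring progress by a growing determinant is standard in basis-exchange arguments such as Knuth's [8].

## 3. Preliminaries

Let $P$ have $m\ge1$ rows and $n=n_R+n_Z\ge1$ columns. Its first $n_R$ columns form $P_R$, and $w_R$ is defined likewise. Let $N$ be the total number of entries of $c,d,A,B,r,Q,P,s,w$. We use the consequences $N/\sigma\le L/100$ and $L\ge100$ of (1) without further mention.

**Assumption 1** The problem is scaled so that $X$ lies in a unit cube and all nominal data entries lie in $[-1,1]$.

**Assumption 2** A possibly empty set $H\subseteq\{1,\dots,m\}$ is given such that the rows $H$ of $P_R$ form a totally unimodular matrix. The entries of $P_R$ and $Q$ in these rows are not perturbed. Every other entry of $P,Q,s,w,r$ receives independent Gaussian noise with mean $0$ and variance $\sigma^2$.

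Thus network structure in $P_R$ may be kept exact. The sets $X,Y$, the variable bounds and $A,B,c,d$ are not perturbed. From now on, (P0) denotes the perturbed instance and $\omega$ the vector of its random entries. All events below are semialgebraic, hence measurable.

**Definition 1** The *inducible region* $IR$ is the feasible set of (P0). If it is empty, $\Theta^*=+\infty$.

We treat the lower-level objective as row $0$. Let $G$ have rows $G_0=-w^T$ and $G_i=P_i$ for $1\le i\le m$, and let $S=\{0,\dots,m\}\setminus H$.

**Definition 2** Given $(x,u)$, the *residuals* of $u'\in U$ are

$$g_0(u')=G_0(u'-u),\qquad g_i(u')=Q_ix+P_iu'-s_i\quad(1\le i\le m).$$

We write $g(u')=\max_{0\le i\le m}g_i(u')$. Thus $g(u')>0$ exactly when $u'$ is infeasible or is worse for the follower than $u$.

**Definition 3** A *basis* is a pair $I\subseteq\{1,\dots,m\}$, $J\subseteq\{1,\dots,n_R\}$ such that $D=P_{IJ}$ is square and nonsingular. The empty basis is allowed and has determinant $1$. The *multiplier vector* $\lambda\in\mathbb R^{m+1}$ is the unique vector supported on $\{0\}\cup I$ with

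$$\lambda_0=1,\qquad G_{\cdot J}^T\lambda=0.$$

Its normalization is $\bar\lambda=\lambda/\|\lambda_S\|_\infty$. A *basic point* is a pair $(x,u)\in X\times U$ together with a basis such that $g_i(u)=0$ for $i\in I$ and $z_l\in\{0,1\}$ for $l\notin J$.

**Definition 4** A basic point has one *margin* for each row $1\le i\le m$ and each continuous column $l$:

| Index | Margin |
|---|---|
| row $i\in I$ | $\bar\lambda_i$ |
| row $i\notin I$ | $-g_i(u)$ |
| column $l\in J$ | $\min\{z_l,1-z_l\}$ |
| column $l\notin J$ | $(1-2z_l)\,\bar\lambda^TG_{\cdot l}$ |

For each binary column $l$, its *separation* is $\min\{g(u'):u'\in U,\ u'_l\ne u_l\}$, where $\min\emptyset=+\infty$.

Nonnegative margins are the primal and dual feasibility conditions of the lower-level LP with $x$ and $y$ fixed. If all margins are positive, $z$ is the unique optimum of that LP. If the separations are positive too, $u$ is the unique lower-level optimum at $x$.

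**Definition 5** A basic point is *regular* if all its margins and separations are at least $L^{-8}$ and all entries of $D^{-1}$ have absolute value at most $L^{61}$.

For any basis, $P_{I\cap H,J}$ has full row rank. By total unimodularity, it has a nonsingular submatrix of order $|I\cap H|$ whose inverse has entries in $\{0,\pm1\}$. Hence every vector $b$ supported on $\{0\}\cup I$ satisfies

$$\|b_H\|_\infty\le\|G_{HJ}^Tb_H\|_1\le\|G_{\cdot J}^Tb\|_1+\Lambda\|b_S\|_\infty, \tag{2}$$

where $\Lambda$ is the sum of the absolute values of all entries of $P,Q,s,w$.

**Lemma 1** *Let $\mathcal G$ be the event that*

1. *$\Lambda\le L$;*
2. *every basis satisfies $L^{-4\sqrt N}\le|\det D|\le L^{\sqrt N}$;*
3. *whenever $x\in X$ and $u$ is lower-level optimal at $x$, some basis makes $(x,u)$ a basic point with nonnegative margins and separations.*

*Then $\Pr(\mathcal G)\ge1-3N/L$.*

*Proof* Since $\mathbb E\Lambda\le2N$, item 1 fails with probability at most $2N/L$.

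A $k\times k$ submatrix $D$ of $P_R$ has $k\le\sqrt N$, and there are at most $N^k$ of them. Item 1 gives $|\det D|\le L^k$. If the rows of $D$ in $H$ are dependent, $D$ is never a basis matrix. Otherwise list these rows first, and write $|\det D|$ as the product of the distances from each row to the span of its predecessors. The rows in $H$ contribute at least $1$, because their Gram determinant is a positive integer.

Given its predecessors, each remaining distance is at least $|\gamma|$ for a Gaussian $\gamma$ of variance $\sigma^2$. Its density is at most $1/(2\sigma)$, so $\mathbb E|\gamma|^{-1/2}\le2/\sqrt\sigma$. Thus $\mathbb E|\det D|^{-1/2}\le(2/\sqrt\sigma)^k$. By Markov's inequality, the probability that some basis matrix of some order $k$ has $|\det D|<L^{-4k}$ is at most

$$\sum_{k\ge1}\left(\frac{2N}{\sqrt\sigma L^2}\right)^k\le\frac1L.$$

For item 3, fix $P$ and a basis. Each $\lambda_i$ with $i\in I$, and each $\lambda^TG_{\cdot l}$ with $l\notin J$, is a nonzero linear form in $w$. Almost surely none of these finitely many forms vanishes. Now let $u=(z,y)$ be optimal at $x$. The LP with $x,y$ fixed has an optimal basis. That basis is dual nondegenerate, so its basic solution is the unique optimum $z$. Optimality of $u$ also gives $g\ge0$ on $U$. $\square$

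## 4. Reformulations

### 4.1. Projection-based single-level formulation

For $y'\in Y$ define

$$\psi(x,u,y')=\min\{t: g_i(z',y')\le t\ \ (0\le i\le m),\ z'\in[0,1]^{n_R}\}. \tag{3}$$

This value is positive exactly when $y'$ has no feasible completion as good as $u$. Given $\varepsilon,M>0$, consider

$$
\textbf{(P1)}\qquad
\begin{aligned}
\min\quad&F(x,u)\\
\text{s.t.}\quad&x\in X,\quad u=(z,y)\in U,\quad Ax+Bu\le r,\\
&P_R^T\pi+\mu^+-\mu^-=w_R,\\
&0\le\pi\perp s-Qx-Pu\ge0,\\
&0\le\mu^+\perp\mathbf 1-z\ge0,\qquad 0\le\mu^-\perp z\ge0,\\
&\psi(x,u,y')\ge\varepsilon\|y-y'\|_1\qquad\forall y'\in Y.
\end{aligned}
$$

Each scalar condition $0\le f\perp f'\ge0$ is linearized as $0\le f\le Mb$, $0\le f'\le M(1-b)$ with $b$ binary. When $n_Z=0$, the last line is redundant and (P1) is the classical formulation of [4].

The norm $\|y-y'\|_1$ is affine in the binary vector $y$. The LP (3) is always solvable, its row multipliers sum to $1$, and its slacks are at most $2\Lambda$. Its KKT conditions can therefore be linearized exactly with the known constant $\max\{1,2\Lambda\}$. Hence (P1) is a mixed-integer linear program (MILP).

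**Remark 1** The test (3) is a version of the projection test in [15, Section 6.2] with the objective row added. As a result, no gap is imposed near the feasibility boundary of a response that is clearly worse than $u$. Our guarantee concerns (P1), rather than formulation (P10) of [15] verbatim.

### 4.2. Penalty formulation

Following the penalty approach of [16], let

$$\varphi_M(x,y')=\max_{z'\in[0,1]^{n_R}}\Big\{w^T(z',y')-M\sum_{i=1}^m\max\{0,g_i(z',y')\}\Big\}$$

and consider

$$
\textbf{(P2)}\qquad
\begin{aligned}
\min\quad&F(x,u)\\
\text{s.t.}\quad&x\in X,\quad u\in U,\quad Ax+Bu\le r,\quad Qx+Pu\le s,\\
&w^Tu\ge\varphi_M(x,y')\qquad\forall y'\in Y.
\end{aligned}
$$

**Proposition 1** *For all $\varepsilon,M>0$, every feasible pair $(x,u)$ of (P1) or (P2) belongs to $IR$. If $\Lambda\le L$, $\varepsilon\le L^{-9}$ and $M\ge L^{63}$, every regular basic point satisfying the connecting constraints is feasible for both problems.*

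*Proof* In (P1), the KKT conditions make $z$ optimal for fixed $x,y$. The last line makes every response with $y'\ne y$ infeasible or worse. In (P2), feasible responses incur no penalty, so none is better than $u$. This proves the first claim.

At a regular point, $\lambda_I=D^{-T}w_J$ gives $\|\lambda\|_\infty\le L^{62}$, and hence $|\lambda^TG_{\cdot l}|\le L^{63}$. Take $\pi=(\lambda_1,\dots,\lambda_m)$, and let $\mu_l^-$ and $\mu_l^+$ be the positive and negative parts of $\lambda^TG_{\cdot l}$. All slacks are at most $L$, so the linearized KKT conditions hold.

For $u'=(z',y)$, the signs of the margins give

$$g_0(u')+\sum_{i\in I}\lambda_ig_i(u')=\sum_{l\le n_R,\ l\notin J}(\lambda^TG_{\cdot l})(z'_l-z_l)\ge0.$$

This implies both $\psi(x,u,y)\ge0$ and $\varphi_M(x,y)\le w^Tu$.

For $u'=(z',y')$ with $y'\ne y$, we have $g(u')\ge L^{-8}\ge\varepsilon\|y-y'\|_1$, as (P1) requires. Either $u'$ is worse than $u$, or its penalty is at least $ML^{-8}\ge L\ge w^T(u'-u)$. This verifies (P2). $\square$

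## 5. Perturbation analysis

It remains to find a near-optimal regular point. We first give a probability estimate. We then use it to separate the binary responses, remove degeneracy, and condition the basis.

### 5.1. Shifting the data

A *direction* is an affine map $v(\omega)$ whose values are supported on a fixed set of coordinates and which depends only on the remaining coordinates. Constant vectors are directions.

**Lemma 2** *Let $E,E'$ be disjoint events, let $0<\tau<T\le\infty$, and fix a list of $q$ directions. Suppose that for each $\omega\in E$ some listed direction $v$ satisfies $\|v(\omega)\|_2\le V$ and*

$$\omega+tv(\omega)\in E'\qquad\text{for all real }t\in[\tau,T].$$

*Then $\Pr(E)\le q\tau(1/T+V/\sigma)$.*

*Proof* By a union bound, assume $q=1$. Condition on the coordinates outside the support of $v$, so that $v$ is constant. If $\|v\|_2>V$, the corresponding section of $E$ is empty. Otherwise let $f$ be the Gaussian density of the remaining coordinates. For finite $T$,

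$$f(\omega)\le\int_0^T\left(\frac{f(\omega+tv)}T+|\partial_vf(\omega+tv)|\right)dt.$$

Integrate over $\omega\in E$ and substitute $\omega'=\omega+tv$. For fixed $\omega'$, the set $\{t\in[0,T]:\omega'-tv\in E\}$ has diameter at most $\tau$, since $E$ and $E'$ are disjoint. Therefore

$$\Pr(E)\le\tau\left(\frac1T+\int|\partial_vf|\right)\le\tau\left(\frac1T+\frac{\|v\|_2}{\sigma}\right).$$

Letting $T\to\infty$ gives the remaining case. $\square$

In Sections 5.2–5.4, fix a semialgebraic *target* $\mathcal T\subseteq X\times U$ independent of $P,Q,s,w$. A pair $(x,u)$ is *within $b$ of $\mathcal T$* if some $(x,u^\circ)\in\mathcal T$ satisfies $\|u-u^\circ\|_\infty\le b$. Define four events:

- $\mathcal A$: some basic point in $\mathcal T$ has nonnegative margins and separations.
- $\mathcal B$: some basic point in $\mathcal T$ has nonnegative margins and all separations at least $L^{-2}$.
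- $\mathcal C$: some basic point within $L^{-3}/2$ of $\mathcal T$ has all margins and separations at least $L^{-7}$.
- $\mathcal D$: some regular basic point is within $L^{-3}$ of $\mathcal T$.

We connect consecutive events by chains $E_0,E_1,\dots$ and apply Lemma 2 with $E=(\mathcal G\cap E_{\nu-1})\setminus E_\nu$ and $E'=E_\nu$. The shifted data need not lie in $\mathcal G$. The shifts serve only to estimate probabilities, and the witnesses for successive events may differ.

### 5.2. Binary responses

Suppose $u_l\in\{0,1\}$. Consider the following change to row $i$, omitting the change to $s_i$ if $i=0$:

$$G_{il}\leftarrow G_{il}+t(1-2u_l),\qquad s_i\leftarrow s_i-tu_l. \tag{4}$$

It increases $g_i(u')$ by exactly $t|u'_l-u_l|$ for every $u'\in U$.

**Lemma 3** $\Pr((\mathcal G\cap\mathcal A)\setminus\mathcal B)\le1/L$.

*Proof* Let $E_\nu$ be the event that some witness for $\mathcal A$ has its first $\nu$ separations at least $L^{-2}$. Then $E_0=\mathcal A$ and $E_{n_Z}=\mathcal B$.

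Given a witness for $E_{\nu-1}$, apply (4) to the $\nu$th binary column in all rows $0,\dots,m$. No margin changes, no separation decreases, and the $\nu$th separation increases by $t$. Thus $E_\nu$ holds for all $t\ge L^{-2}$.

There are two possible directions, each of norm at most $m+1$. Lemma 2 with $T=\infty$, summed over $\nu$, gives the bound $2n_Z(m+1)/(\sigma L^2)\le1/L$. $\square$

### 5.3. Degeneracy

**Lemma 4** $\Pr((\mathcal G\cap\mathcal B)\setminus\mathcal C)\le1/L$.

*Proof* Put $\tau=L^{-7}$ and $T=L^{-4}$. Fix an order of the $m+n_R\le N$ indices in Definition 4. Let $E_\nu$ be the event that some basic point satisfies the following:

- it is within $\nu T$ of $\mathcal T$;
- all its margins are nonnegative, and the first $\nu$ are at least $\tau$;
- all its separations are at least $L^{-2}-\nu LT$.

Then $E_0=\mathcal B$ and $E_{m+n_R}\subseteq\mathcal C$.

Take $\omega\in(\mathcal G\cap E_{\nu-1})\setminus E_\nu$ and a witness for $E_{\nu-1}$. Its $\nu$th margin is less than $\tau$. For $t\in[\tau,T]$, make the change corresponding to that index.

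*Row $i\notin I$.* Increase $s_i$ by $t$.

*Row $i\in I$.* Choose $j\in S$ with $\bar\lambda_j=1$. Then $j\in\{0\}\cup I$ and $j\ne i$. Subtract $tG_i$ from $G_j$. If $j\ne0$, also subtract $t(Q_i,s_i)$ from $(Q_j,s_j)$. The basis stays nonsingular and its rows stay tight. The normalized multiplier becomes $\bar\lambda+te_i$, since $\bar\lambda_i+t\le1$. The vector $G^T\bar\lambda$ is unchanged.

*Column $l\in J$.* Move $z_l$ by $\pm t$, away from its nearer bound. Add $\pm tP_{\cdot l}$ to $s$ with the same sign. All row slacks and multipliers are unchanged.

*Column $l\notin J$.* Apply (4) in every row of $S$. The multipliers and row slacks are unchanged, and the margin of $l$ increases by $t\sum_{i\in S}\bar\lambda_i\ge t$.

In each case the $\nu$th margin increases by at least $t$, and all other margins are unchanged. The point moves by at most $T$, and no residual $g_i(u')$ decreases by more than $LT$. In the second case this follows from $|g_i(u')|=|P_i(u'-u)|\le L$. Hence the shifted data lie in $E_\nu$.

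Each change affects only random entries and follows a direction of norm at most $L$. Over all stages there are at most $m(m+1)+4n_R\le L^2/2$ directions. By Lemma 2, each contributes at most $L^{-7}(L^4+L^2)\le2L^{-3}$. $\square$

### 5.4. Conditioning of the basis

If $D$ is nearly singular, a tiny change in the data can move both its primal and its dual solution a long way. The next lemma gives a change that increases $|\det D|$ while controlling both solutions, however ill-conditioned $D$ is.

Put $\eta=L^{-11}$. For a basis, let $\Gamma$ be the largest absolute entry of $D^{-1}$ in the columns indexed by $I\setminus H$. Set $\Gamma=0$ if there are no such columns.

**Lemma 5** *There is a fixed list of at most $L^{35}/2$ constant directions, each of norm at most $L$, with the following property. Suppose $\Lambda\le L$, and take a basic point with all margins at least $L^{-8}$ and $\Gamma>0$. For some listed direction $v$ and every $t\in[0,\eta]$, the data $\omega+tv$ have a basic point with the same $x,y,I,J$ such that*

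1. *$z$ moves by at most $3\eta$ in the maximum norm;*
2. *each margin and separation decreases by at most $5\eta L^2$;*
3. *$|\det D|$ is multiplied by at least $1+t\eta\Gamma$.*

*Proof* **Choice of direction.** Choose $k\in J$ so that row $k$ of $D^{-1}$ attains $\Gamma$. Extend this row by zeros to $\beta\in\mathbb R^{m+1}$. Then

$$G_{\cdot J}^T\beta=e_k,\qquad\beta_0=0,\qquad\|\beta_S\|_\infty=\Gamma.$$

The set $K=\{0\}\cup(I\setminus H)$ has at least two elements. Choose $j\in K$ with $\bar\lambda_j=1$ and put $\beta'=\beta-\beta_j\bar\lambda$. Since $\beta'_j=0$, some $i\in K\setminus\{j\}$ satisfies $|\beta'_i|=\|\beta'_S\|_\infty$.

Choose an integer multiple $p$ of $\eta$ such that $\rho=\bar\lambda_i-p$ satisfies

$$\eta\le|\rho|\le2\eta,\qquad \rho\,\beta_j\,\beta'_i\ge0.$$

This is possible because either sign of $\rho$ is available. Put $a=e_i-pe_j$ and $\kappa=a^T\beta$. Then $\|a\|_1\le3$, $a^T\bar\lambda=\rho$ and $\kappa=\beta'_i+\rho\beta_j$. The sign condition prevents cancellation:

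$$|\kappa|=|\beta'_i|+|\rho\beta_j|\ge\eta\Gamma,\qquad \chi:=\beta'_i/\kappa\in[0,1]. \tag{5}$$

Choose a multiple $\hat z\in[0,1]$ of $\eta^2$ with $|z_k-\hat z|\le\eta^2$. With $t'=t\operatorname{sign}\kappa$, change the data by

$$G_{\cdot k}\leftarrow G_{\cdot k}+t'a,\qquad s\leftarrow s+t'\hat z\,(a_1,\dots,a_m)^T. \tag{6}$$

Only rows in $K$ change. The direction is determined by $(k,i,j,p,\hat z,\operatorname{sign}\kappa)$, where $p\in[-2\eta,1+2\eta]$. There are at most $8N^2\eta^{-3}\le L^{35}/2$ such tuples, and each direction has norm at most $6$.

**Determinant.** Tildes denote quantities after the change. We have $\tilde D=D+t'a_Ie_k^T$, so

$$\det\tilde D=(1+t|\kappa|)\det D.$$

Together with (5), this proves item 3. Put $\theta=t|\kappa|/(1+t|\kappa|)\in[0,1)$, and note that $t'(1-\theta)=\theta/\kappa$.

**Primal solution.** Keep the nonbasic variables fixed and set

$$\tilde z_J=z_J-\frac\theta\kappa(z_k-\hat z)D^{-1}a_I.$$

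Then $\tilde z_k-\hat z=(1-\theta)(z_k-\hat z)$, and hence $\tilde D\tilde z_J=Dz_J+t'\hat z\,a_I$. The rows in $I$ therefore stay tight. Since $a$ is supported on $K$,

$$\|\tilde z-z\|_\infty\le\frac{\eta^2\cdot3\Gamma}{\eta\Gamma}=3\eta.$$

The margins exceed $3\eta$, so $\tilde z$ remains in the box. This proves item 1.

**Dual solution.** The new multiplier vector is

$$\tilde\lambda=\lambda_j\left(\bar\lambda-\frac{\theta\rho}\kappa\beta\right).$$

Indeed, it is supported on $\{0\}\cup I$, has $\tilde\lambda_0=1$, and satisfies

$$\tilde G_{\cdot J}^T\tilde\lambda=\lambda_j\rho\left(-\frac\theta\kappa+t'(1-\theta)\right)e_k=0.$$

Using $\beta=\beta_j\bar\lambda+\beta'$ and $\rho\beta_j/\kappa=1-\chi$, we obtain

$$\frac{\tilde\lambda}{\lambda_j}=\zeta\bar\lambda-\frac{\theta\rho}\kappa\beta',\qquad\zeta=1-\theta+\theta\chi>0.$$

On $S$, the last term has maximum norm $\theta|\rho|\chi\le2\eta\zeta$. Thus $\tilde\lambda_S/(\lambda_j\zeta)$ is within $2\eta$ of the unit vector $\bar\lambda_S$. Normalization at most doubles this distance. The change $\Delta=\tilde\lambda/\|\tilde\lambda_S\|_\infty-\bar\lambda$ therefore satisfies $\|\Delta_S\|_\infty\le4\eta$.

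The equations for the two multiplier vectors give

$$G_{\cdot J}^T\Delta=-t'\big(a^T(\bar\lambda+\Delta)\big)e_k,$$

whose $1$-norm is at most $3\eta$. By (2), $\|\Delta\|_\infty\le3\eta+4\eta L\le5\eta L$.

**Margins and separations.** In the order of Definition 4, the four kinds of margins change by at most $5\eta L$, $3\eta L$, $3\eta$ and $5\eta L^2$. Here we use that (6) changes neither a constraint outside $I$ nor a column outside $J$. For every $u'\in U$, each constraint residual changes by at most $2\eta$, and $g_0(u')$ changes by at most $2\eta+3\eta L$. This proves item 2. $\square$

**Lemma 6** $\Pr((\mathcal G\cap\mathcal C)\setminus\mathcal D)\le1/L$.

*Proof* For $\nu=0,\dots,L$, let $E_\nu$ be the event that some basic point satisfies the following:

- it is within $L^{-3}/2+3\nu\eta$ of $\mathcal T$;
- all its margins and separations are at least $L^{-7}-5\nu\eta L^2$;
- either $\Gamma\le L^{59}$ or $|\det D|\ge2^\nu L^{-4\sqrt N}$.

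For all these $\nu$, the distance bound is at most $L^{-3}$ and the margin bound is at least $L^{-8}$. By the definition of $\mathcal G$, we have $\mathcal G\cap\mathcal C\subseteq E_0$.

Since $5\sqrt N\log_2L\le\frac12\sqrt L\log_2L<L$, the determinant alternative is impossible on $\mathcal G$ when $\nu=L$. A witness then has $\Gamma\le L^{59}$. Applying (2) to each row of $D^{-1}$ bounds its remaining entries by $1+L\Gamma\le L^{61}$. Hence $\mathcal G\cap E_L\subseteq\mathcal D$.

On $(\mathcal G\cap E_{\nu-1})\setminus E_\nu$, every witness for $E_{\nu-1}$ has $\Gamma>L^{59}$ and therefore satisfies the determinant alternative. For $t\in[L^{-48},\eta]$, Lemma 5 at least doubles its determinant in absolute value and produces a witness for $E_\nu$. Lemma 2, summed over the $L$ stages, gives

$$L\cdot\frac{L^{35}}2\cdot L^{-48}(L^{11}+L^2)\le\frac1L.\qquad\square$$

### 5.5. Validity of polynomial constants

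**Theorem 1** *Under Assumptions 1 and 2, the following statements hold with probability at least $1-\delta$.*

1. *Either $IR=\emptyset$, or $IR$ contains a regular basic point with $F(x,u)\le\Theta^*+\xi$.*
2. *For all $0<\varepsilon\le L^{-9}$ and $M\ge L^{63}$, each of (P1) and (P2) is feasible if and only if (P0) is. In that case its minimum is attained, and every minimizer is bilevel feasible with value at most $\Theta^*+\xi$.*

*Proof* We have $|F|\le N$ on $X\times U$. Let $\alpha$ range over the multiples of $\xi/2$ in $[-N,N+1]$. There are at most $7N/\xi$ of them. Put

$$\mathcal T_\alpha=\{(x,u)\in X\times U:F(x,u)\le\alpha,\ Ax+Bu\le r-L^{-2}\mathbf 1\}.$$

Consider the event that $IR$ contains a point with $F\le\alpha$ but $IR\cap\mathcal T_\alpha=\emptyset$. Adding $t\mathbf 1$ to $r$ makes the intersection nonempty for every $t\ge L^{-2}$. By Lemma 2, this event has probability at most $\sqrt N/(\sigma L^2)\le1/L$.

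Conditioned on $r$, the target $\mathcal T_\alpha$ is fixed and the lower-level data have their original distribution. On $\mathcal G$, the condition $IR\cap\mathcal T_\alpha\ne\emptyset$ implies $\mathcal A$. Lemmas 3, 4 and 6 give $\Pr((\mathcal G\cap\mathcal A)\setminus\mathcal D)\le3/L$.

Exclude these exceptional events for all $\alpha$, together with the complement of $\mathcal G$. Their total probability is at most

$$\frac{3N}L+\frac{7N}\xi\cdot\frac4L\le\delta.$$

If $IR\ne\emptyset$, choose a grid value $\alpha\in(\Theta^*,\Theta^*+\xi/2]$. Some point of $IR$ has $F\le\alpha$, so a regular basic point lies within $L^{-3}$ of $\mathcal T_\alpha$. Moving $u$ by this amount changes $F$ and each connecting row by at most $NL^{-3}\le\min\{L^{-2},\xi/2\}$. The regular point thus belongs to $IR$ and has value at most $\Theta^*+\xi$.

This proves item 1. Item 2 follows from Proposition 1 and the compactness of the feasible sets of (P1) and (P2). $\square$

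**Remark 2** The follower's response at a regular point is unique. On the event of Theorem 1, the pessimistic optimal value therefore also lies in $[\Theta^*,\Theta^*+\xi]$.

## 6. Algorithm

### 6.1. Decomposition algorithm

We apply column-and-constraint generation as in [15,16]. The master problem is (P1) with its last constraint imposed only for $y'$ in a subset $Y_k\subseteq Y$.

---

**Algorithm.** Decomposition with constants fixed in advance

**Step 1 (Initialization)** Compute $L$ from (1). Set $\varepsilon=L^{-9}$, $M=L^{63}$, $k=0$ and $Y_0=\emptyset$.

**Step 2 (Master problem)** Solve the master problem. If it is infeasible, report infeasibility. Otherwise let $(x,u)$, with $u=(z,y)$, be a minimizer.

**Step 3 (Subproblem)** Solve the MILP
$$\min\{g(u')-\varepsilon\|y-y'\|_1:u'=(z',y')\in U\}.$$

**Step 4 (Termination or update)** If this minimum is nonnegative, return $(x,u)$. Otherwise add the binary part of a minimizer to $Y_k$ to form $Y_{k+1}$, increase $k$, and go to Step 2.

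---

### 6.2. Convergence

**Theorem 2** *The algorithm solves at most $|Y|+1$ master problems, and any point it returns belongs to $IR$. Under Assumptions 1 and 2, with probability at least $1-\delta$ it correctly reports infeasibility or returns a point of value at most $\Theta^*+\xi$.*

*Suppose also that $X$ is binary and that $c$ receives independent Gaussian noise of variance $\sigma^2$. With $\xi=\sigma\delta^2/(2N^2)$, the algorithm solves (P0) exactly with probability at least $1-3\delta$.*

*Proof* A vector added in Step 4 violates its constraint at the current master solution, so it is not already in $Y_k$. This bounds the number of iterations. Every master problem relaxes (P1), and a returned point satisfies all constraints of (P1). The algorithm therefore solves (P1). Proposition 1 and Theorem 1 prove the first paragraph.

For the second paragraph, put $R=2N/\delta$. By Markov's inequality, $\|c\|_1\le R$ with probability at least $1-\delta$. Condition on such a $c$ and apply Theorem 1 to $F/R$. Except with further probability $\delta$, either infeasibility is correctly reported, or both the output and some regular point of $IR$ have value at most $\Theta^*+\sigma\delta/N$.

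We finish with the isolation argument of [1,10]. Fix all data except $c_i$. The optimal values under $x_i=1$ and $x_i=0$, when both are finite, differ by $c_i$ plus a constant. They are within $\sigma\delta/N$ of each other with probability at most $\delta/N$. Hence, except with probability $\delta$, all points of $IR$ with value at most $\Theta^*+\sigma\delta/N$ have the same $x$. The response at this $x$ is unique by regularity, so the output is optimal. $\square$

## 7. Examples

### 7.1. Example 1: the tolerance is necessary

Let $X=[0,1]$ and $F=x+y$. The follower maximizes $wy$ subject to $qx+py\le s$ and $y\in\{0,1\}$, where $(w,q,p,s)$ is close to $(1,1,\frac12,1)$.

The follower chooses $y=1$ exactly when $x\le x_0=(s-p)/q$. Thus $\Theta^*=x_0$, and this value is not attained. A point with $y=0$ must satisfy $x\ge x_0+\varepsilon/q$ in (P1), and $x\ge x_0+w/(qM)$ in (P2).

For small $\xi$, we therefore need $\varepsilon=O(\xi)$ in (P1) and $M=\Omega(1/\xi)$ in (P2), throughout a neighborhood of the nominal data. In particular, Theorem 1 cannot hold with $\xi=0$.

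### 7.2. Example 2: noise that preserves all zeros is insufficient

Let $X=[0,1]$, $n_Z=0$ and $n\ge2$, with the connecting constraint $z_n\le3/4$. The follower maximizes $z_n$ over $[0,1]^n$ subject to

$$z_1-x\le0,\qquad \tfrac13z_i-z_{i-1}\le-\tfrac13\quad(2\le i\le n).$$

**Proposition 2** *Change each entry of $Q,s,w,r$ and each nonzero entry of $P$ by at most $1/100$. Then (P0) is feasible, but (P1) and (P2) are infeasible whenever $M<2^{n-1}$.*

*Proof* Write row $i\ge2$ as $a_iz_i-b_iz_{i-1}+q_ix\le s_i$. If it is tight and $x,z_i\in[0,1]$, the coefficient bounds give $z_{i-1}\in(1/4,3/4)$.

Take a bilevel feasible point and any lower-level multiplier vector $\pi$. Whenever $z_l<1$, the KKT conditions give $(P^T\pi)_l\ge w_l$. Since $z_n<1$, we have $\pi_n\ge w_n/a_n\ge2$.

If $2\le l<n$ and $\pi_{l+1}\ge2$, then row $l+1$ is tight and $z_l<1$. Hence

$$\pi_l\ge\frac{b_{l+1}\pi_{l+1}+w_l}{a_l}\ge2\pi_{l+1}.$$

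Thus $\pi_2\ge2^{n-1}$. Feasibility in (P1) requires a multiplier vector bounded by $M$. By LP duality, so does feasibility in (P2).

To see that (P0) is feasible, fix $z_n=1/2$ and make rows $n,\dots,2$ tight. This defines $z(x)\in(1/4,3/4)^n$ continuously for $x\in[0,1]$. The residual of row $1$ is positive at $x=0$ and negative at $x=1$, so it vanishes somewhere. There all rows are tight. Solving $P^T\pi=w$ backwards as above gives $\pi>0$, so $z(x)$ is lower-level optimal. It also satisfies the connecting constraint. $\square$

Taking $H$ to contain all rows shows that total unimodularity cannot simply be dropped from Assumption 2.

## 8. Conclusions

After Gaussian perturbation, with high probability an MIBLP with a mixed-binary lower level is either infeasible or has a near-optimal solution with a polynomially well-conditioned basis. At that solution, strict complementarity and separation from all other binary responses hold with inverse-polynomial margins. Polynomially bounded constants, which have only logarithmically many bits, therefore suffice for the KKT, penalty and projection-based formulations.

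The result concerns the perturbed instance and the size of its constants. It does not give a polynomial running time, and its exponents do not justify a particular setting such as $M=10^4$. Three questions remain: how far the exponents can be reduced, whether general integer lower-level variables can be allowed, and whether $\xi=0$ is possible when both levels are continuous.
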